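\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\title{Sparse Hybrid Quantile--Expectile Regression in High Dimensions: Rates Set by the Marginal Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Atanane, Mkhadri and Oualkacha recently studied $L_1$-penalized smoothed hybrid quantile--expectile regression (SHQER). Their error bounds, like the usual ones for quantile regression, depend on the smallest value over the covariates of the conditional error density at zero. We show that, in the term that grows with the dimension, this value can be replaced by the marginal error density. The errors may depend on the covariates in an unspecified way. The covariates are assumed to be sub-Gaussian and to contain an independent Gaussian component. The result also yields a new minimax rate. Let $d=q\log(ep/q)$, where $q$ is the sparsity, and suppose that the conditional distribution functions grow at least like $|t|^a$ around zero, with $0<a\le1$. Penalized quantile regression then has worst-case error $(d/n)^{1/(2a)}$, whereas the minimax error for the slopes is $(d/n)^{1/a-1/2}+n^{-1/(2a)+o(1)}$. Our estimator refines a convex fit by a search that does not run in polynomial time. For the convex fit itself we prove sharp bounds under sub-exponential designs, with no lower restriction on the bandwidth.
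\end{abstract}

\section{Introduction}

Quantile regression (Koenker and Bassett, 1978) and expectile regression (Newey and Powell, 1987) are used when the distribution of the error changes with the covariates. Each model fixes one location functional of the conditional error law and leaves the rest of that law free. Some observations may therefore be much more precise than others. In high dimensions there is little hope of learning which ones they are without a model for the scale.

Atanane, Mkhadri and Oualkacha (2026), henceforth AMO, combine the two losses, smooth the quantile part by convolution, and add a Lasso penalty. Their Theorem 2 states an $L_2$ error of order $\sqrt{q\log p/n}$ and an $L_1$ error of order $q\sqrt{\log p/n}$, with probability $1-p^{-1}$. It assumes sub-exponential covariates, a restricted eigenvalue condition, a bounded conditional variance, and a bandwidth that is neither too small nor too large. The quantile part of the loss contributes curvature $f_{\min}$, an almost sure lower bound for the conditional error density at zero.

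A curvature bound that holds in every admissible direction also underlies the results of Belloni and Chernozhukov (2011), Alquier, Cottet and Lecu\'e (2019), and Tan, Wang and Zhou (2022). Such a bound multiplies the effective dimension $d=q\log(ep/q)$ by the difficulty of the worst direction. The same is true when the density condition is replaced by growth of order $|t|^a$ of the distribution function, as in Knight (1998) and Steinwart and Christmann (2011). The argument then gives the rate $(d/n)^{1/(2a)}$.

More is known under additional structure. For errors independent of the covariates, Feng, Kao, Xu and Samworth (2024) estimate the asymptotically best convex loss. Compton and Schramm (2026) obtain finite-sample rates that adapt to symmetric errors of unknown shape or scale, again independent of the covariates, and show that convex $M$-estimators can be suboptimal. Wang and Gao (2026) treat adaptive location estimation. Baby, Das, Nagaraj and Netrapalli (2023) obtain fast rates when the error scale is a linear function of Gaussian covariates. We assume neither independence, nor symmetry, nor a model for the scale.

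Our starting point is that directions of low curvature are few. We prove that every large packing of plausible coefficient vectors contains two points between which the curvature is that of the \emph{marginal} error law. This reduces the problem to a list of quasi-polynomial length in $n$, whatever the values of $p$ and $q$. The worst-case curvature is needed only to choose from that list.

The contributions are the following.
(i) For the SHQER estimator with a capped expectile score, we obtain the logarithm $\log(ep/q)$ and the confidence $1-e^{-d}$. No lower bound on the bandwidth and no restricted eigenvalue assumption are needed (Theorem \ref{t1}).
(ii) We prove a curvature inequality that involves only marginal residual probabilities (Theorem \ref{t2}).
(iii) Our main result is a refined estimator that retains the rate in (i) and whose dimension-dependent error is governed by the marginal error law (Theorem \ref{t3}).
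(iv) We prove a lower bound that identifies the minimax rate for every $a\in(0,1]$ (Theorem \ref{t4}), and we show that the penalized estimator falls short of it (Proposition \ref{p1}).

Section \ref{s2} defines the estimators and Section \ref{s3} gives the theory. Section \ref{s4} contains examples, and Section \ref{s5} concludes. Proofs are in the Appendix.

\medskip\noindent\textbf{Notations:} We write $[v]_U=(-U)\vee v\wedge U$ and $\tau_{\min}=\tau\wedge(1-\tau)$. The projection $\Pi$ sets the intercept coordinate to zero. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Throughout,
\[
d=q\log(ep/q),\qquad \eta=d/n\le1 .
\]
Unless stated otherwise, the positive constants $c,C$ depend only on the design constant $a_0$ below. Constants hidden in $\lesssim$ may also depend on the parameters $a$, $A$ and $\zeta$.

\section{Methodology}\label{s2}

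\subsection{The hybrid model and the capped SHQER estimator}

We observe independent copies of $(x,y)$, where $x\in\R^p$, $x_1\equiv1$, and
\[
y=x^\top\beta^*+\eps,\qquad \|\beta^*\|_0\le q .
\]
Fix $\tau\in(0,1)$ and $\gamma\in[0,1]$. Let $\rho_\tau(v)=v(\tau-\one\{v<0\})$ and $\ell_\tau(v)=|\tau-\one\{v<0\}|v^2$. The hybrid loss $(1-\gamma)\rho_\tau+\gamma\ell_\tau$ has the nondecreasing score
\[
\psi(v)=(1-\gamma)(\tau-\one\{v<0\})+\gamma\ell_\tau'(v).
\]
As in AMO, $\eps$ has a conditional density given $x$, and its conditional hybrid location is zero:
\begin{equation}\label{model}
\E\{\psi(\eps)\mid x\}=0 .
\end{equation}

Let $k$ be a symmetric probability density with second moment $\kappa_2$. Let $\rho_{\tau,h}$ be the convolution of $\rho_\tau$ with $h^{-1}k(\cdot/h)$, and put $\rho_{\tau,0}=\rho_\tau$. Following Sun, Zhou and Fan (2020) and Man, Tan, Wang and Zhou (2024), we cap the expectile score by setting $\ell_{\tau,H}(v)=\int_0^v\ell_\tau'([w]_H)\,dw$. With $\mathcal C=(1-\gamma)\rho_{\tau,h}+\gamma\ell_{\tau,H}$, the capped SHQER estimator is
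\begin{equation}\label{pilot}
\widehat\beta\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\mathcal C(y_i-x_i^\top\beta)+\lambda\|\beta\|_1 .
\end{equation}
The estimator of AMO is the case $H=\infty$.

\subsection{Refinement by screening and selection}

The refinement uses $2n$ observations, split into two halves with empirical means $\PP_n$ and $\PP_n'$. For each set of $2q$ coordinates, take a $1/2$-net of the corresponding unit sphere with at most $5^{2q}$ points. Let $\mathcal U$ be the union of these nets, so that $|\mathcal U|\le e^{6d}$. For $L\ge1$, put $\|v\|_{[L]}=\|\Pi v\|_2+|v_1|/L$.

\medskip\noindent\textbf{Algorithm 1.} The inputs $A,S,R_0,J,L,\omega$ are specified in Section \ref{s3}.
\begin{enumerate}
\item \emph{Initial fit.} Compute $\widehat\beta$ from the first half.
\item \emph{Screening.} For $j=0,\dots,J$, put $\varrho_j=2^{-j}R_0$ and $s_j=(1-\gamma)\varrho_j\sqrt\eta/(A^2S)$. Let $\mathcal S_j$ be the set of $q$-sparse $\beta$ with $\|\beta-\widehat\beta\|_2\le R_0$ that satisfy
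\begin{equation}\label{screen}
\max_{u\in\mathcal U}\Bigl|\PP_n\bigl[\psi(y-x^\top\beta)\,x^\top u\bigr]_{S/\sqrt\eta}\Bigr|\le AS\sqrt\eta,
\qquad \PP_n(|y-x^\top\beta|\le s_j)\ge A\eta .
\end{equation}
Let $\mathcal N_j$ be a maximal $\varrho_j$-separated subset of $\mathcal S_j$ in the Euclidean norm. The list $\mathcal N$ consists of all the $\mathcal N_j$ and a $q$-sparse vector nearest to $\widehat\beta$.
\item \emph{Selection.} Put $b=\log|\mathcal N|+2\omega$. For $\beta,\beta'\in\mathcal N$ and $v=\beta'-\beta$, let
\[
W=\operatorname{sign}(x^\top v)\,\one\{|x^\top v|>L\|v\|_{[L]}/2\}\,\psi\bigl(y-x^\top(\beta+\beta')/2\bigr),
\]
and $\widehat W(\beta,\beta')=\PP_n'[W]_{S\sqrt{n/b}}$. Return a minimizer $\widetilde\beta\in\mathcal N$ of
\[
\mathfrak r(\beta)=\max\bigl\{\|\beta'-\beta\|_{[L]}:\ \beta'\in\mathcal N,\ \widehat W(\beta,\beta')\ge0\bigr\}.
\]
\end{enumerate}

Screening keeps the approximate stationary points that fit about $Ad$ observations very closely. Producing a list and then choosing from it with fresh data is an idea from list-decodable learning (Charikar, Steinhardt and Valiant, 2017; Karmalkar, Klivans and Kothari, 2019). The final rule is that of Birg\'e (2006).

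\section{Statistical Theory}\label{s3}

Section \ref{s31} treats the convex estimator, Section \ref{s32} the refinement, and Section \ref{s33} the lower bound.

\subsection{The $L_1$-penalized estimator}\label{s31}

\begin{assumption}\label{A1}
There is $a_0\ge1$ such that $\E(x^\top u)^2\ge a_0^{-2}$ and $\PP(|x^\top u|\ge a_0t)\le2e^{-t}$ for all unit vectors $u$ and all $t\ge0$.
\end{assumption}

\begin{assumption}\label{A2}
There are $a\in(0,1]$ and $f_{\min},t_0>0$ such that, almost surely,
\[
\PP(0<\eps<t\mid x)\wedge\PP(-t<\eps<0\mid x)\ge f_{\min}t^a,\qquad 0<t\le t_0 .
\]
If $\gamma>0$, then also $\E(\eps^2\mid x)\le V$ almost surely, for some $V\ge t_0^2$.
\end{assumption}

The conditions of AMO imply both assumptions with $a=1$, after halving their $f_{\min}$. Define
\[
S=1-\gamma+\gamma\sqrt V,\qquad \Psi(t)=(1-\gamma)f_{\min}t^a+\gamma\tau_{\min}t,\qquad r(v)=\Psi^{-1}(Sv),
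\]
where terms involving $V$ are omitted if $\gamma=0$. The function $\Psi$ is concave, $\Psi(t_0)\le S$, and $r(Kv)\le K^{1/a}r(v)$ for $K\ge1$. Let $A$ be a sufficiently large constant depending only on $a_0$, and set
\[
\lambda=AS\sqrt{\eta/q},\qquad H=\sqrt{V/\eta},\qquad R_0=r(A^2\sqrt\eta).
\]

\begin{theorem}[Error bounds for capped SHQER]\label{t1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold and that $R_0\le t_0$. Let $h=0$ or, if the conditional densities are $L_f$-Lipschitz, let $h\ge0$ satisfy $L_f\kappa_2h^2\le\sqrt\eta$. Then, with probability at least $1-e^{-d}$,
\[
\|\widehat\beta-\beta^*\|_2\le R_0,\qquad\|\widehat\beta-\beta^*\|_1\le5\sqrt q\,R_0 .
\]
\end{theorem}

Note that $e^{-d}\le p^{-1}$. For $a=1$ the radius is
\begin{equation}\label{old}
R_0=\frac{A^2S}{(1-\gamma)f_{\min}+\gamma\tau_{\min}}\sqrt{\frac{q\log(ep/q)}n}.
\end{equation}
The proof combines known devices, including the treatment of the $q$ largest gradient coordinates by Bellec, Lecu\'e and Tsybakov (2018).

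\begin{remark}
Without the cap, the confidence $1-p^{-1}$ stated by AMO can fail for fixed $\gamma>0$. Take $\tau=1/2$, $q=1$, $p=n^4$, independent random signs as covariates, and independent Student $t_3$ errors. If $H=\infty$, $\lambda\le1$ and $\|\widehat\beta-\beta^*\|_1\le1$, the optimality condition for the intercept gives $\gamma|n^{-1}\sum_i\eps_i|\le2$. By symmetry, this fails with probability at least $\frac12\PP(|\eps_1|>2n/\gamma)$, which is of order $n^{-3}\gg p^{-1}$.
\end{remark}

\subsection{Error bounds in terms of the marginal distribution}\label{s32}

\begin{assumption}\label{A3}
\textup{(a)} $x=x^0+a_0^{-1}\Pi z$, where $z\sim N(0,I_p)$ is independent of $x^0$.
\textup{(b)} $\PP(|x^\top u|\ge a_0t)\le2e^{-t^2}$ for all unit vectors $u$ and all $t\ge0$.
\end{assumption}

This covers centered Gaussian covariates with any unknown, well-conditioned covariance matrix, and their sums with independent sub-Gaussian vectors. The decomposition is not observed, and $\eps$ may depend on both parts.

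Let $G(\beta)=-\E\{\psi(y-x^\top\beta)x\}$ be the gradient of the population hybrid risk. The next result takes the place of restricted strong convexity. Its proof uses neither \eqref{model} nor the growth condition.

\begin{theorem}[Curvature in large packings]\label{t2}
Under Assumption \ref{A3}\textup{(a)} there are $c_1,C_1>0$, depending only on $a_0$, with the following property for $n\ge C_1$. Let $\mathcal T$ be a $\varrho$-separated subset of a Euclidean ball of radius $R_1\ge\varrho$, and let $0<s\le c_1\varrho\sqrt\eta$. Suppose that
\[
\log|\mathcal T|>C_1(\log n)^8\log(4R_1/\varrho),\qquad \min_{\beta\in\mathcal T}\PP(|y-x^\top\beta|\le s)\ge\eta .
\]
Then there are distinct $\beta,\beta'\in\mathcal T$ such that
\[
\langle G(\beta)-G(\beta'),\beta-\beta'\rangle\ge c_1(1-\gamma)\frac\eta s\,\|\beta-\beta'\|_2^2 .
\]
\end{theorem}

Let $s_\eps(v)=\inf\{s:\PP(|\eps|\le s)\ge v\}$ be the quantile function of the marginal law of $|\eps|$. Fix $\zeta\in(0,1)$ and $\omega\in[1,d]$, and run Algorithm 1 with
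\[
J=\lceil a^{-1}\log_2n\rceil,\qquad L=1\vee\frac{\sqrt{\zeta\log n}}{6a_0^2}.
\]
The algorithm uses $q$ and the constants in the assumptions. It does not use the marginal law.

\begin{theorem}[Estimation error bounds]\label{t3}
Suppose that the conditions of Theorem \ref{t1} hold, with $\gamma<1$, $p\ge n$ and $2R_0\le t_0$. With probability at least $1-e^{-\omega}$ we have $\|\widetilde\beta-\beta^*\|_2\le2R_0$ and, if Assumption \ref{A3} holds, also
\begin{equation}\label{main}
\|\Pi(\widetilde\beta-\beta^*)\|_2+\frac{|\widetilde\beta_1-\beta_1^*|}{\sqrt{\log n}}
\ \lesssim\ \frac S{1-\gamma}\sqrt{\frac nd}\;s_\eps\Bigl(\frac{3Ad}n\Bigr)+r\Bigl(n^\zeta\sqrt{\frac\omega n}\Bigr).
\end{equation}
The corresponding $L_1$ errors are at most $\sqrt{2q}$ times the $L_2$ errors.
\end{theorem}

Consider the setting of AMO, where $a=1$ and the marginal density $f_\eps$ is $L_f$-Lipschitz. Then $s_\eps(v)\le v/f_\eps(0)$ for $v\le f_\eps(0)^2/L_f$. If $3A\eta$ is in this range, the two bounds of Theorem \ref{t3} together give
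\begin{equation}\label{new}
\|\Pi(\widetilde\beta-\beta^*)\|_2\lesssim
\frac{S\sqrt{q\log(ep/q)/n}}{(1-\gamma)f_\eps(0)+\gamma\tau_{\min}}
+\frac{S\,n^\zeta\sqrt{\omega/n}}{(1-\gamma)f_{\min}+\gamma\tau_{\min}}.
\end{equation}
Compared with \eqref{old}, the average $f_\eps(0)=\E f_{\eps\mid x}(0)$ has replaced the infimum $f_{\min}$ in the term that contains the dimension. The ratio of the two can be arbitrarily large. The choice $\omega=\log p$ gives confidence $1-p^{-1}$.

\begin{remark}\label{r2}
Assumption \ref{A3}(b) is used once in the proof. Without it, \eqref{main} holds with an extra factor $\sqrt{\log n}$. Some condition like Assumption \ref{A3}(a) is necessary. Otherwise half of the observations could have $\Pi x=0$ and arbitrarily small errors. They would make $s_\eps(3A\eta)$ arbitrarily small while carrying no information on the slopes.
\end{remark}

\subsection{The minimax rate}\label{s33}

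\begin{theorem}[Lower bound]\label{t4}
Fix $\tau$, $\gamma$ and $a\in(0,1]$. Let $x_2,\dots,x_p$ be independent standard normal variables and let $t_0=1$. Let $f_{\min}$ be sufficiently small and $V$ sufficiently large, depending only on $\tau$. There is $c=c(\tau,a)>0$ such that the following holds for $p\ge n$ and $d\le cn$. For every estimator $\check\beta$ based on $2n$ observations, there is a $q$-sparse model satisfying \eqref{model} and Assumption \ref{A2} under which
\[
\|\Pi(\check\beta-\beta^*)\|_2\ge c\bigl\{(d/n)^{1/a-1/2}+n^{-1/(2a)}\bigr\}
\]
with probability at least $1/4$.
\end{theorem}

Assumption \ref{A2} gives $s_\eps(v)\le(v/f_{\min})^{1/a}$ for small $v$. Hence, for fixed model parameters with $\gamma<1$ and at constant confidence, Theorems \ref{t3} and \ref{t4} show that the minimax rate for the slopes is
\begin{equation}\label{rate}
\Bigl(\frac{q\log(ep/q)}n\Bigr)^{1/a-1/2}+n^{-1/(2a)+o(1)} .
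\end{equation}
The bounds agree up to a constant whenever $d\ge n^{\vartheta}$ for a fixed $\vartheta>(1-a)/(2-a)$.

\section{Examples}\label{s4}

Let $\tau=1/2$ and let $x_2,\dots,x_p$ be independent standard normal variables. Suppose that $q$ slopes of $\beta^*$ equal one and that its other entries vanish. Put $u=\beta^*/\sqrt q$, and let $\xi$ be standard normal and independent of $x$. We take $\omega$ constant and $\eta$ small.

\emph{Example 1: a precise subpopulation.} Let $\alpha\in(0,1)$ and $\eps=\sigma(x)\xi$, with $\sigma(x)=\alpha^3$ if $|x^\top u|\le\alpha$ and $\sigma(x)=1$ otherwise. The error conditions of AMO hold, and Assumption \ref{A2} holds with $a=1$, $f_{\min}=1/3$ and $t_0=V=1$. Here $f_\eps(0)$ is of order $\alpha^{-2}$. If $\eta/\alpha$ is small enough, \eqref{main} gives the rate $\alpha^2\sqrt{d/n}+n^{\zeta-1/2}$.

\emph{Example 2: a cusp.} Let $\eps$ be independent of $x$, with density $a|t|^{a-1}/2$ on $[-1,1]$. For $a=1/2$, \eqref{main} gives $(d/n)^{3/2}+n^{2\zeta-1}$, while Theorem \ref{t1} gives $d/n$.

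\emph{Example 3: a vanishing scale.} Let $\eps=(1\wedge|x^\top\theta|)^m\xi$, with $m>1$ and a unit vector $\theta=\Pi\theta$ that need not be sparse. Assumption \ref{A2} holds as in Example 1, and $s_\eps(v)=O(v^m)$. The rate is $(d/n)^{m-1/2}+n^{\zeta-1/2}$, although the estimator does not know the form of the scale.

The gain cannot be obtained by a better analysis of \eqref{pilot}. The proof of the next result follows the large-signal bias argument of Bellec (2018).

\begin{prop}\label{p1}
In Examples 1 and 2, let $\gamma=h=0$ and $\lambda\ge A\sqrt{\eta/q}$. With probability at least $3/4$,
\[
\|\Pi(\widehat\beta-\beta^*)\|_2\ge c\,(d/n)^{1/(2a)},
\]
where $c>0$ depends only on $a$.
\end{prop}

\section{Conclusion}\label{s5}

In sparse hybrid regression with a Gaussian component in the design, the cost of the dimension is controlled by the marginal distribution of the errors. The least favorable conditional distribution enters only through a term free of $p$ and $q$. This gives the improvement \eqref{new} of the SHQER bound and the minimax rate \eqref{rate}, both of which apply to ordinary quantile regression. Algorithm 1 searches over supports, and we do not know whether its rate can be reached in polynomial time. We also do not know whether the factor $n^\zeta$, or the factor $\sqrt{\log n}$ for the intercept, can be removed.

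\appendix
\section{Appendix}

We use Bernstein's inequality, symmetrization, contraction and the bounded difference inequality as in Boucheron, Lugosi and Massart (2013). The other quoted results, (F1)--(F4), are stated in Section \ref{aux}, together with two lemmas.

Put $m_x(t)=\E\{\psi(\eps-t)\mid x\}$. Since $\ell_\tau'$ has slope at least $2\tau_{\min}$, \eqref{model} and Assumption \ref{A2} give
\begin{equation}\label{growth}
-\operatorname{sign}(t)\,m_x(t)\ge\Psi(|t|\wedge t_0),\qquad t\in\R .
\end{equation}

\subsection{Proof of Theorem \ref{t1}}

For $|t|\le t_0$, a Taylor expansion of the conditional distribution function and the inequality $(|v|-H)_+\le v^2/H$ give
\begin{equation}\label{bias}
|\E\{\mathcal C'(\eps-t)\mid x\}-m_x(t)|\le(1-\gamma)L_f\kappa_2h^2/2+8\gamma V/H\le8S\sqrt\eta .
\end{equation}
The first term is absent if $h=0$.

\emph{The gradient.} Let $g=-n^{-1}\sum_i\mathcal C'(\eps_i)x_i$, and let $\|g\|_{(q)}$ be the Euclidean norm of its $q$ largest entries in absolute value. We have $\E\{\mathcal C'(\eps)^2\mid x\}\le4S^2$ and $|\mathcal C'|\le2S/\sqrt\eta$. For a unit vector $u$ and $j\ge2$, therefore,
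\[
\E|\mathcal C'(\eps)x^\top u|^j\le8S^2(2S/\sqrt\eta)^{j-2}j!\,a_0^j .
\]
By Bernstein's inequality and \eqref{bias}, $|g^\top u|\le CS\sqrt\eta$ with probability at least $1-e^{-6d}$. The $1/2$-nets of the spheres on $q$ coordinates have at most $\binom pq5^q\le e^{3d}$ points in all. Thus, with probability at least $1-e^{-3d}$,
\begin{equation}\label{score}
\|g\|_{(q)}\le CS\sqrt\eta\le\lambda\sqrt q/2 .
\end{equation}
For every $\delta$ we have $|g^\top\delta|\le\|g\|_{(q)}(\|\delta\|_2+\|\delta\|_1/\sqrt q)$ and $\|\beta^*+\delta\|_1-\|\beta^*\|_1\ge\|\delta\|_1-2\sqrt q\|\delta\|_2$. Hence
\begin{equation}\label{cone}
g^\top\delta+\lambda(\|\beta^*+\delta\|_1-\|\beta^*\|_1)\ge\tfrac\lambda2(\|\delta\|_1-5\sqrt q\|\delta\|_2).
\end{equation}

\emph{The curvature.} Let $b_i(t)=\mathcal C(\eps_i-t)-\mathcal C(\eps_i)+t\mathcal C'(\eps_i)\ge0$ and $B(\delta)=n^{-1}\sum_ib_i(x_i^\top\delta)$. The increase of the objective from $\beta^*$ to $\beta^*+\delta$ is $B(\delta)$ plus the left side of \eqref{cone}.

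Let $\mathbb K=\{\delta:\|\delta\|_2=R_0,\ \|\delta\|_1\le5\sqrt qR_0\}$. The function $t\mapsto b_i([t]_{R_0})$ is at most $b_i(t)$. It is $2S$-Lipschitz, vanishes at zero, and takes values in $[0,2SR_0]$. For $|t|\le R_0$, \eqref{growth}, \eqref{bias} and the concavity of $\Psi$ give
\[
\E\{b_i(t)\mid x_i\}\ge t^2\Psi(R_0)/(2R_0)-16SR_0\sqrt\eta .
\]
The Paley--Zygmund inequality gives $\E[x^\top\delta]_{R_0}^2\ge cR_0^2$ on $\mathbb K$.

Let $e_i$ be independent random signs. By symmetrization and contraction, the expected supremum over $\mathbb K$ of the deviation of $n^{-1}\sum_ib_i([x_i^\top\delta]_{R_0})$ from its mean is at most
\[
CSR_0\,\E\Bigl\|n^{-1}\sum_ie_ix_i\Bigr\|_{(q)}\le CSR_0\sqrt\eta .
\]
The last step uses Bernstein's inequality on the same nets. By the bounded difference inequality, with probability at least $1-e^{-3d}$,
\[
\inf_{\mathbb K}B\ge cR_0\Psi(R_0)-CSR_0\sqrt\eta=(cA^2-C)SR_0\sqrt\eta>\tfrac52\lambda\sqrt qR_0 .
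\]

By convexity, the objective is at most its value at $\beta^*$ on the segment from $\beta^*$ to $\widehat\beta$. At each point $\beta^*+\delta$ of this segment, \eqref{cone} yields $\|\delta\|_1\le5\sqrt q\|\delta\|_2$ and $B(\delta)\le\frac52\lambda\sqrt q\|\delta\|_2$. No such $\delta$ can have norm $R_0$. This proves the theorem, with failure probability at most $2e^{-3d}$. \qed

\subsection{Proof of Theorem \ref{t2}}

\emph{Step 1: a nearly orthogonal subset.} Let $m=m_0\vee\lceil6\log n\rceil$, with $m_0$ from Lemma \ref{l2}, and let $D=16m^8$. If $C_1$ is large enough, Lemma \ref{l1} applies to $\mathcal T$. It gives a center $\mu$, a radius $R\ge\varrho/2$, and a law on $\mathcal T$. Write $v=(\beta-\mu)/R$.

Condition this law on the event $\{\|v\|_2>3/4,\ |v_1|<1/2\}$, which has probability at least $1/2$, and call the result $\nu$. Under $\nu$ we have $1/2\le\|\Pi v\|_2\le1$. The unit vectors $w_\beta=\Pi v/\|\Pi v\|_2$ satisfy $|w_\beta^\top w_{\beta'}|\le2|v^\top w_{\beta'}|$. Consequently
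\begin{equation}\label{orth}
(\nu\otimes\nu)(|w_\beta^\top w_{\beta'}|>m^{-3})\le4e^{-D/(8m^6)}\le e^{-m^2}.
\end{equation}

\emph{Step 2: its projections.} For fixed $(x^0,z)$, let $P$ be the law of $x^\top(\beta-\mu)$ when $\beta\sim\nu$. Let $Q$ be the average of $P$ over $z$; it depends only on $x^0$. Put $\sigma=R/(2a_0)$. The law $Q$ is a mixture of normal laws with standard deviations at least $\sigma$. It is therefore the law of $M+\sigma\xi$, with $\xi$ standard normal and $M$ independent of $\xi$. We write $\E_M$ for integration over $M$ alone.

Given $x^0$, divide $\R$ into $n^3$ intervals of equal $Q$-mass, and apply Lemma \ref{l2} to the $P$-mass of each. On an event $\mathcal G$ of probability at least $1-n^3e^{-m}\ge1-n^{-3}$, all these masses lie between $\frac12n^{-3}$ and $\frac32n^{-3}$. Thus, on $\mathcal G$,
\begin{equation}\label{compare}
\tfrac12Q(I)-n^{-3}\le P(I)\le2Q(I)+3n^{-3}\quad\text{for every interval }I,
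\end{equation}
bounded or not. Since this holds for all intervals at once, $I$ may depend on $y$. Define
\[
Y=y-x^\top\mu,\qquad U=(Y-M)/\sigma,\qquad \mathcal J=\E\{\one_{\mathcal G}\,\E_M\varphi(U)\}.
\]

\emph{Step 3: small residuals force $\mathcal J$ to be large.} Let $\kappa=s/\sigma\le4a_0c_1\sqrt\eta$, and take $c_1$ small enough that $\kappa\le1/2$. Let $|t|\le\kappa$. If $|U|\le1/\kappa$, then $\varphi(U+t)\le e\varphi(U)$. Otherwise $\varphi(U+t)\le\varphi(1/\kappa-\kappa)\le C\kappa^2$. By \eqref{compare},
\[
\eta\le\E P([Y-s,Y+s])\le C\kappa\mathcal J+C\kappa^3+4n^{-3}.
\]
Since $\eta\ge1/n$, the last two terms sum to at most $\eta/2$ for small $c_1$ and large $C_1$. Hence
\begin{equation}\label{J}
\mathcal J\ge c\eta/\kappa .
\end{equation}

\emph{Step 4: $\mathcal J$ bounds the curvature from below.} The score is nondecreasing and jumps by $1-\gamma$ at zero. Therefore
\begin{equation}\label{avg}
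\iint\langle G(\beta)-G(\beta'),\beta-\beta'\rangle\,d\nu\,d\nu\ge2(1-\gamma)\,\E\Gamma,
\end{equation}
where
\[
\Gamma=\iint(t-t')\one\{t'\le Y<t\}\,dP(t)\,dP(t')=\int_\R P\bigl((-\infty,Y\wedge v]\bigr)\,P\bigl((Y\vee v,\infty)\bigr)\,dv .
\]
Restrict the last integral to $|v-Y|\le n\sigma$. On $\mathcal G$, the integrand is at least one quarter of the same product for $Q$, minus $n^{-3}$.

Given $M$, the normal probabilities of the two half-lines are respectively decreasing and increasing in $M$. By Chebyshev's association inequality, the product of their means is at least the mean of their product. Thus, on $\mathcal G$,
\[
\Gamma\ge\frac\sigma4\,\E_M\int_{U-n}^{U+n}\Phi(U\wedge v)\,\bar\Phi(U\vee v)\,dv-2\sigma n^{-2}.
\]
For $0\le U\le n-1$, the part of the integral over $[-1,U]$ is at least $\Phi(-1)(1+U)\bar\Phi(U)\ge\Phi(-1)\varphi(U)$. The case $-(n-1)\le U\le0$ is symmetric. For $|U|>n-1$ we have $\varphi(U)\le n^{-2}$.

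Since $\Gamma\ge0$ everywhere, \eqref{J} and $\eta/\kappa\ge1/n$ now give
\[
\E\Gamma\ge c\sigma\mathcal J-C\sigma n^{-2}\ge cR^2\eta/s .
\]
Some pair $\beta,\beta'$ in the support of $\nu$ does at least as well as the average in \eqref{avg}. This pair is distinct, and $\|\beta-\beta'\|_2\le2R$. The claim follows after decreasing $c_1$ if necessary. \qed

\subsection{Proof of Theorem \ref{t3}}

The condition $R_0\le t_0$ implies $A^2\sqrt\eta\le1$. In particular $n\ge A^4$ and $2q\le p$. We work on the event of Theorem \ref{t1}. Every member of $\mathcal N$ is then $q$-sparse and within $R_0$ of $\widehat\beta$. This gives the bound $2R_0$ and the statement on $L_1$ errors.

\emph{Step 1: the screening statistics.} Let $\beta$ be $q$-sparse with $\|\beta-\beta^*\|_2\le2R_0$, and let $u\in\mathcal U$. Since
\[
|\psi(\eps-t)|\le1-\gamma+2\gamma(|\eps|+|t|)
\]
and $2R_0\le t_0$, the variable $\psi(y-x^\top\beta)x^\top u$ has second moment at most $CS^2$. Clipping it at $S/\sqrt\eta$ changes its mean by at most $CS\sqrt\eta$.

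Fix $u$ and the support of $\beta$. At each point $(x,y)$, the clipped variable is a monotone function of $x^\top\beta$. Its comparison with a threshold is thus decided by the sign of one affine function of $\beta$. By (F3), these variables form a VC-subgraph class of index at most $Cq$.

There are at most $e^{7d}$ such classes, and $q\log(e/\eta)\le d$ because $p\ge n$. By (F2) and a union bound, with probability at least $1-e^{-3d}$,
\begin{equation}\label{u1}
\Bigl|\PP_n\bigl[\psi(y-x^\top\beta)x^\top u\bigr]_{S/\sqrt\eta}+u^\top G(\beta)\Bigr|\le CS\sqrt\eta
\end{equation}
for all these $\beta$ and $u$.

The slabs $E=\{|y-x^\top\beta|\le s\}$, with $\beta$ $q$-sparse and $s\ge0$, cut out at most $\binom pq(Cn/q)^{q+1}\le e^{Cd}$ subsets of any $2n$ points. By (F3), with probability at least $1-e^{-3d}$, they all satisfy
\begin{equation}\label{u2}
\PP_n(E)\le2\PP(E)+C\eta,\qquad \PP(E)\le2\PP_n(E)+C\eta .
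\end{equation}
The constants in \eqref{u1} and \eqref{u2} do not depend on $A$.

\emph{Step 2: the list is short.} Let $\beta\in\mathcal S_j$. By \eqref{screen} and \eqref{u2}, $\PP(|y-x^\top\beta|\le s_j)\ge\eta$. By \eqref{u1} and the net property, $|u^\top G(\beta)|\le4AS\sqrt\eta$ for every $2q$-sparse unit vector $u$. Also $s_j\le c_1\varrho_j\sqrt\eta$.

If $\mathcal N_j$ satisfied the cardinality condition of Theorem \ref{t2}, two of its points would give
\[
c_1A^2S\sqrt\eta=c_1(1-\gamma)\frac\eta{s_j}\varrho_j
\le\frac{\langle G(\beta)-G(\beta'),\beta-\beta'\rangle}{\|\beta-\beta'\|_2}\le8AS\sqrt\eta .
\]
This is false for $A>8/c_1$. Since $J\lesssim\log n$, we conclude that $\log|\mathcal N|\lesssim(\log n)^9$.

\emph{Step 3: the list contains an accurate point.} Put
\[
\varrho^*=\frac{A^2S\,s_\eps(3A\eta)}{(1-\gamma)\sqrt\eta}.
\]
Since $G(\beta^*)=0$, \eqref{u1} and \eqref{u2} show that $\beta^*\in\mathcal S_j$ whenever $\varrho_j\ge\varrho^*$. In that case $\mathcal N_j$ has a point within $\varrho_j$ of $\beta^*$, and we use the largest such $j$. If there is none, then $\varrho^*>R_0$ and every list member is within $2\varrho^*$ of $\beta^*$.

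Moreover $\varrho_J\le n^{-1/a}r(1)\le r(n^{-1/2})$. In all cases, some $\beta^\circ\in\mathcal N$ has $\delta=\beta^\circ-\beta^*$ with
\begin{equation}\label{near}
\|\delta\|_2\le2\varrho^*+r(n^{-1/2}).
\end{equation}

\emph{Step 4: selection.} Condition on the first half of the sample. For $\beta'\in\mathcal N\setminus\{\beta^\circ\}$, let $v=\beta'-\beta^\circ$, $\Delta=\|v\|_{[L]}$, and
\[
E_1=\{|x^\top v|>L\Delta/2\},\qquad E_2=\{|x^\top\delta|>L\Delta/8\}.
\]
We claim that $\PP(E_1)\ge\pi_L:=\bar\Phi(4a_0^2L)$. If $\|\Pi v\|_2\ge\Delta/(8a_0)$, this follows by conditioning on $x^0$. Otherwise $|v_1|\ge7L\Delta/8$, and Assumption \ref{A1} gives $|x^\top\Pi v|\le\Delta/4$ with probability at least $1/2$. This proves the claim. By the choice of $L$,
\[
\pi_L\ge e^{-16a_0^4L^2}\gtrsim n^{-\zeta/2}.
\]

Let $K=C\sqrt{\log n}/L\lesssim1$, and suppose that $\Delta\ge K\|\delta\|_2$. Assumption \ref{A3}(b) gives $\PP(E_2)\le1/n$. Under Assumption \ref{A1} alone, the same holds with $K=C(\log n)/L$, as used in Remark \ref{r2}.

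The residual at the midpoint of $\beta^\circ$ and $\beta'$ is $\eps-T$, where $T=x^\top\delta+x^\top v/2$. On $E_1\setminus E_2$, $T$ has the sign of $x^\top v$, and $|T|\ge\Delta/8$. Also $\Delta/8\le t_0$, and $\E W^2\le CS^2$ as in Step 1. Use \eqref{growth} on $E_1\setminus E_2$, the Cauchy--Schwarz inequality on $E_2$, and $\Psi(t_0)\le S$. This yields
\[
\E W\le-\pi_L\Psi(\Delta/8)+CSn^{-1/2}.
\]

Clipping changes the mean of $W$ by at most $CS\sqrt{b/n}$. By Bernstein's inequality and a union bound over $\beta'$, with probability at least $1-e^{-2\omega}$ we have $\widehat W(\beta^\circ,\beta')\le\E W+CS\sqrt{b/n}$ for all $\beta'$. On this event,
\[
\mathfrak r(\beta^\circ)\le K\|\delta\|_2+8r\bigl(C\pi_L^{-1}\sqrt{b/n}\bigr)\lesssim\|\delta\|_2+r\bigl(n^\zeta\sqrt{\omega/n}\bigr),
\]
where we used Step 2.

The statistic $\widehat W$ is antisymmetric. Hence
\[
\|\widetilde\beta-\beta^\circ\|_{[L]}\le\mathfrak r(\widetilde\beta)\vee\mathfrak r(\beta^\circ)=\mathfrak r(\beta^\circ).
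\]
Together with \eqref{near} and $L\le\sqrt{\log n}$, this proves \eqref{main}. The total failure probability is at most $4e^{-3d}+e^{-2\omega}\le e^{-\omega}$. \qed

\subsection{Proof of Theorem \ref{t4}}

Constants in this proof may depend on $\tau$ and $a$. It suffices to prove each term separately.

\emph{The first term.} Let $\eta_0=c_0\eta$ with $c_0$ small, and put $s=\eta_0^{1/a}$ and $\sigma=s/\eta_0\le1$. Let $g$ be the $N(\mu,\sigma^2)$ density with $\int\psi g=0$. The ratio $\mu/\sigma$ lies between the two values that center the quantile and expectile scores, so $|\mu|\le C_\tau\sigma$. In particular $g\ge c_\tau/\sigma$ on $[-\sigma,\sigma]$.

Let $\pi(t)$ be $a|t|^{a-1}s^{-a}$, multiplied by $1-\tau$ on $(0,s)$, by $\tau$ on $(-s,0)$, and by zero elsewhere. Then $\int\psi\pi=0$. Take errors independent of $x$, with density $f=(1-\eta_0)g+\eta_0\pi$.

Each of $(0,t)$ and $(-t,0)$ has mass at least $\tau_{\min}t^a$ for $t\le s$. For $s\le t\le1$ it has mass at least $c_\tau(1\wedge t/\sigma)/2\ge c_\tau t^a/2$, because $\sigma=s^{1-a}$. The second moment is bounded in terms of $\tau$. So the model is admissible.

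Since $\eta_0\pi/g\le Cs\pi$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(f,g)\le\int(g+\eta_0\pi)\log(1+\eta_0\pi/g)\le\eta_0+\eta_0\int\pi\log(1+Cs\pi)\le C\eta_0 .
\]
For $\beta_1=0$, the variable $x^\top\beta$ is centered, and hence
\[
\E\,\mathrm{KL}\bigl(f(\cdot-x^\top\beta),g\bigr)=\mathrm{KL}(f,g)+\|\beta\|_2^2/(2\sigma^2).
\]
Scale the packing in (F4), placed on the slopes, to have norm $\sigma\sqrt{\eta_0}$. The divergence of each sample law from the reference law, under which $y\sim g$ is independent of $x$, is at most $Cc_0d$. Also $d\ge\log n$ is large. For small $c_0$, (F4) gives an error of at least $c\sigma\sqrt{\eta_0}=c\eta_0^{1/a-1/2}$ with probability at least $1/2$.

\emph{The second term.} Let $\beta^\pm$ have second coordinate $\pm\varrho$ and all others zero, and put $t=\varrho x_2$. For $|t|\le1/2$, give $y$ the conditional density
\[
f_{\min}a\sum_{\iota=\pm1}|y-\iota t|^{a-1}\one\{|y-\iota t|<1\}+w_\pm\one_{[2,3]}(y)+(1-4f_{\min}-w_\pm)\one_{[-3,-2]}(y),
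\]
where $w_\pm$ is chosen so that $\E\{\psi(y\mp t)\mid x\}=0$. The score lies in $[\tau,7\tau]$ on the right block and in $[-7(1-\tau),-(1-\tau)]$ on the left block. The first term contributes at most $16f_{\min}$ in absolute value. The equation for $w_\pm$ is therefore affine with slope at least one, and both block weights exceed a positive constant when $f_{\min}$ is small.

Under either density, the means of $\psi(y-t)$ and $\psi(y+t)$ differ by at most $C|t|^a$. Thus $|w_+-w_-|\le C|t|^a$. For $|t|>1/2$, use in both models the error law constructed for $t=0$.

Both models are admissible. Their squared Hellinger distance for one observation is at most
\[
C\,\E|t|^{2a}+2\PP(|t|>1/2)\le C\varrho^{2a}.
\]
For $\varrho=cn^{-1/(2a)}$, the two sample laws are within $1/2$ in total variation. Under one of them the error is at least $\varrho$ with probability at least $1/4$. \qed

\subsection{Proof of Proposition \ref{p1}}

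We use the notation of the proof of Theorem \ref{t1}. In Example 1,
\[
\E B(-tu)\le t^2\,\E\{(x^\top u)^2/\sigma(x)\}\le Ct^2 .
\]
In Example 2, $\E B(-tu)\le\E|tx^\top u|^{1+a}\le Ct^{1+a}$. Take $t=c\eta^{1/(2a)}\le1$ with $c$ small. By Markov's inequality, $B(-tu)\le\lambda\sqrt q\,t/4$ with probability at least $0.9$.

With probability at least $3/4$, this holds together with \eqref{score} and, by Chebyshev's inequality, with $|g_1|\le\lambda$. The objective at $\beta^*-tu$ is then below its value at $\beta^*$ by at least $\lambda\sqrt q\,t/4$.

On the other hand, $g_1\delta_1+\lambda|\delta_1|\ge0$. Applying \eqref{cone} to $\Pi\delta$ shows that the objective at $\beta^*+\delta$ is below its value at $\beta^*$ by at most $\frac52\lambda\sqrt q\|\Pi\delta\|_2$. Hence $\|\Pi(\widehat\beta-\beta^*)\|_2\ge t/10$. \qed

\subsection{Auxiliary lemmas}\label{aux}

The following results are known, and their constants are absolute.
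\begin{itemize}
\item[(F1)] \emph{Gaussian hypercontractivity} (O'Donnell, 2014, Chapter 11). Let $f=\sum_jf_j$ be the decomposition by Hermite degree of a square-integrable function of a standard Gaussian vector. Then $\sum_j\theta^j\|f_j\|_2^2\le\|f\|_{1+\theta}^2$ for $0\le\theta\le1$, and $\|f_j\|_m\le m^{j/2}\|f_j\|_2$ for $m\ge2$.
\item[(F2)] \emph{Bounded VC classes} (Gin\'e and Guillou, 2001; Bousquet, 2002). Let a VC-subgraph class of index at most $v$ satisfy $|f|\le U$ and $\E f^2\le\sigma^2\le U^2$. Put $w=v\log(eU/\sigma)+t$. With probability at least $1-e^{-t}$, $\sup_f|\PP_nf-\E f|\le C(\sigma\sqrt{w/n}+Uw/n)$.
\item[(F3)] \emph{Relative deviations} (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Suppose that a class of sets cuts out at most $e^w$ subsets of any $2n$ points, with $w\ge1$. With probability at least $1-e^{-w}$, both $\PP\le2\PP_n+Cw/n$ and $\PP_n\le2\PP+Cw/n$ hold on the class. We also use the classical fact that $N\ge v$ affine functions on $\R^v$ have at most $(CN/v)^v$ sign patterns.
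\item[(F4)] \emph{Packing and Fano's inequality} (see Massart, 2007). If $q\le p/4$, there are at least $e^{cd}$ $q$-sparse unit vectors at mutual distances at least $c$. If $N\ge2$ laws each have divergence at most $\mathcal K$ from a common reference law, every rule for identifying them errs with probability at least $1-(\mathcal K+\log2)/\log N$ under one of them.
\end{itemize}

The first lemma uses the familiar device of choosing a ball of maximal density.

\begin{lemma}\label{l1}
Let $\mathcal T$ be a $\varrho$-separated subset of a ball of radius $R_1\ge\varrho$, with $|\mathcal T|>(4R_1/\varrho)^D$. There is a closed ball, with center $\mu$ and radius $R\ge\varrho/2$, with the following property. For $\beta$ uniform on the points of $\mathcal T$ in this ball, $v=(\beta-\mu)/R$ satisfies
\[
\PP(\|v\|_2\le3/4)\le(3/4)^D,\qquad\PP(|u^\top v|\ge\theta)\le2e^{-D\theta^2/2}
\]
for all unit vectors $u$ and all $\theta\in(0,1/2]$.
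\end{lemma}

\begin{proof}
Among closed balls of radius $R\ge\varrho/4$, maximize the number of points of $\mathcal T$ in the ball divided by $R^D$. The maximum is attained because $\mathcal T$ is finite, and it exceeds $(4/\varrho)^D$. A maximizing ball thus contains two points, so $R\ge\varrho/2$.

By maximality, any ball of radius $\kappa R$ with $\kappa\ge1/2$ contains at most a fraction $\kappa^D$ of the selected points. This gives the first bound. For the second, the cap $\{\|v\|_2\le1,\ u^\top v\ge\theta\}$ lies in the ball with center $\theta u$ and radius $\sqrt{1-\theta^2}$.
\end{proof}

Diaconis and Freedman (1984) showed that most projections of a nearly orthogonal set look Gaussian. We need a relative error bound for sets of very small probability. The proof uses the standard argument for the level-$k$ inequalities (O'Donnell, 2014).

\begin{lemma}\label{l2}
There is an absolute integer $m_0\ge2$ such that the following holds for integers $m\ge m_0$. Let $\nu$ be a finitely supported probability measure, and let the unit vectors $w_\beta$ satisfy
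\[
(\nu\otimes\nu)(|w_\beta^\top w_{\beta'}|>m^{-3})\le e^{-m^2}.
\]
For Borel sets $I_\beta\subset\R$ and standard Gaussian $z$, let $Z=\nu\{\beta:z^\top w_\beta\in I_\beta\}$. If $\bar Z=\E Z\ge e^{-m/2}$, then $\PP(|Z-\bar Z|>\bar Z/2)\le e^{-m}$.
\end{lemma}

\begin{proof}
Expand $\one_{I_\beta}=\sum_jc_j(\beta)h_j$ in orthonormal Hermite polynomials, so that $\sum_jc_j(\beta)^2\le1$. By (F1) with $\theta=1/m$, we have $|c_j(\beta)|\le m^{j/2}c_0(\beta)^{m/(m+1)}$. Jensen's inequality gives
\[
\int|c_j|\,d\nu\le m^{j/2}\bar Z^{m/(m+1)}\le2m^{j/2}\bar Z .
\]
The component of $Z$ of degree $j$ is $Z_j=\int c_j(\beta)h_j(z^\top w_\beta)\,d\nu$, and
\[
\E Z_j^2=\iint c_j(\beta)c_j(\beta')(w_\beta^\top w_{\beta'})^j\,d\nu\,d\nu .
\]
Split the pairs according to whether $|w_\beta^\top w_{\beta'}|\le m^{-3}$. Using the Cauchy--Schwarz inequality in $j$ for the second bound, we obtain
\[
\E Z_j^2\le4\bar Z^2m^{-2j}+e^{-m^2},\qquad\sum_{j>m}\E Z_j^2\le m^{-3m}+e^{-m^2}.
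\]
By (F1) again, for large $m$,
\[
\Bigl\|\sum_{j=1}^mZ_j\Bigr\|_m\le\sum_{j=1}^mm^{j/2}\bigl(2\bar Zm^{-j}+e^{-m^2/2}\bigr)\le\frac{4\bar Z}{\sqrt m}.
\]
Apply Markov's inequality at level $\bar Z/4$, with the $m$th moment for this sum and the second moment for the remainder. The probability in question is at most
\[
(16/\sqrt m)^m+16e^m\bigl(m^{-3m}+e^{-m^2}\bigr),
\]
which is below $e^{-m}$ for large $m$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alquier P, Cottet V, Lecu\'e G (2019) Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. \emph{Ann Statist} 47.

Atanane A, Mkhadri A, Oualkacha K (2026) Sparse convoluted smooth hybrid quantile-expectile regression in high dimensions. arXiv:2611.38497.

Baby D, Das A, Nagaraj D, Netrapalli P (2023) Near optimal heteroscedastic regression with symbiotic learning. \emph{COLT}.

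Bellec PC (2018) The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec PC, Lecu\'e G, Tsybakov AB (2018) Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann Statist} 46.

Belloni A, Chernozhukov V (2011) $\ell_1$-penalized quantile regression in high-dimensional sparse models. \emph{Ann Statist} 39.

Birg\'e L (2006) Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann Inst H Poincar\'e Probab Statist} 42.

Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. \emph{ESAIM Probab Stat} 9.

Boucheron S, Lugosi G, Massart P (2013) \emph{Concentration Inequalities}. Oxford University Press.

Bousquet O (2002) A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C R Math Acad Sci Paris} 334.

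Charikar M, Steinhardt J, Valiant G (2017) Learning from untrusted data. \emph{STOC}.

Compton S, Schramm T (2026) Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diaconis P, Freedman D (1984) Asymptotics of graphical projection pursuit. \emph{Ann Statist} 12.

Feng OY, Kao YC, Xu M, Samworth RJ (2024) Optimal convex $M$-estimation via score matching. arXiv:2403.16688.

Gin\'e E, Guillou A (2001) On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann Inst H Poincar\'e Probab Statist} 37.

Karmalkar S, Klivans A, Kothari P (2019) List-decodable linear regression. \emph{NeurIPS}.

Knight K (1998) Limiting distributions for $L_1$ regression estimators under general conditions. \emph{Ann Statist} 26.

Koenker R, Bassett G (1978) Regression quantiles. \emph{Econometrica} 46.

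Man R, Tan KM, Wang Z, Zhou WX (2024) Retire: robust expectile regression in high dimensions. \emph{J Econometrics} 239.

Massart P (2007) \emph{Concentration Inequalities and Model Selection}. Springer.

Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. \emph{Econometrica} 55.

O'Donnell R (2014) \emph{Analysis of Boolean Functions}. Cambridge University Press.

Steinwart I, Christmann A (2011) Estimating conditional quantiles with the help of the pinball loss. \emph{Bernoulli} 17.

Sun Q, Zhou WX, Fan J (2020) Adaptive Huber regression. \emph{J Amer Statist Assoc} 115.

Tan KM, Wang L, Zhou WX (2022) High-dimensional quantile regression: convolution smoothing and concave regularization. \emph{J R Stat Soc B} 84.

Wang Q, Gao C (2026) Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\endgroup
\end{document}
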